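# Optimal aggregation via empirical risk minimization in a data-independent class

Claude

*Autonomous unpublished manuscript*

**Abstract** Empirical risk minimization does not aggregate a dictionary of $M$ functions at the optimal rate, whether it is performed in the dictionary or in its convex hull. Lecué and Mendelson obtained the optimal rate by using half of the sample to select the set in which one minimizes. We show that no data are needed to select this set. For every dictionary we construct a class, drawn at random before the sample is seen, in which unpenalized empirical minimization has excess risk $O((\log M+x)/n)$ with probability $1-e^{-x}$. This holds for every distribution and every smooth, strongly convex loss. In general, a class with this property cannot contain the convex hull of the dictionary.

**Mathematics Subject Classification** 62G08 · 68Q32

## 1 Introduction

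This article shows that one minimization of the empirical risk, in a class chosen in advance, solves the problem of model selection aggregation.

Let $(X,Y)$ have law $\nu$ on $\Omega\times[-1,1]$, let $\mu$ be the law of $X$, and let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$. For a bounded loss $\ell$, the *risk* and the *empirical risk* of a function $g$ are
$$R(g)=\mathbb E\,\ell(g(X),Y),\qquad R_n(g)=\frac1n\sum_{i=1}^n\ell(g(X_i),Y_i).$$
A *dictionary* is a set $F$ of $M\ge2$ functions from $\Omega$ to $[-1,1]$. One looks for a procedure $\tilde f$ such that, for every $\nu$, with probability at least $1-e^{-x}$,
$$R(\tilde f)\le\min_{f\in F}R(f)+c\,\frac{\log M+x}{n}.\tag{1.1}$$
For the squared loss this is the minimax rate [18, 9].

Procedures with values in $F$ cannot do better than $\sqrt{(\log M)/n}$ in the worst case [10]. P. Massart asked whether it is enough to minimize $R_n$ in $\operatorname{conv}(F)$. Lecué and Mendelson [12] showed that it is not: the excess risk may be of order $1/\sqrt n$. Their main positive result is that minimization becomes optimal in the convex hull of a subset of $F$, selected with the help of a separate subsample. Their remainder is $(1+x)(\log M)/n$, and their proof gives (1.1), as noted in [9].

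Several other procedures satisfy (1.1).

- Audibert's star algorithm [1], the hyper-sparse aggregates of [5] and the midpoint estimator of [11] minimize $R_n$ in a set computed from the data.
- $Q$-aggregation [4, 13, 16] adds a data-dependent penalty to $R_n$.
- The methods of [19, 7] average a sequence of online predictors.

Exponential weights were recently shown to be optimal in expectation [8], but they are not optimal in deviation. A comparison of these methods can be found in [9]. None of them settles the following general form of Massart's question.

**Question 1.1** *Is there a class, chosen without any knowledge of the data or of their distribution, in which empirical risk minimization satisfies (1.1)?*

We give a positive answer, allowing the class to be chosen by tossing coins.

**Assumption 1.2** There is $B\ge1$ such that, for every $y$, the function $\ell(\cdot,y)$ is twice continuously differentiable on $[-2,2]$, with $|\ell'|\le B$ and $1/B\le\ell''\le B$.

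The squared loss satisfies this with $B=6$.

**Theorem A** *For every dictionary $F$, every $n$ and every $x>0$ there is a random class $G\supset F$ with the following properties. It is compact in the uniform norm, it consists of functions bounded by $2$, and its law depends only on $F$, $n$ and $x$. Let $\nu$ be any distribution, let $\ell$ satisfy Assumption 1.2, and draw $G$ and the sample independently. Then, with probability at least $1-e^{-x}$, every minimizer $\tilde f$ of $R_n$ in $G$ satisfies*
$$R(\tilde f)\le\min_{f\in F}R(f)+c(B)\,\frac{\log M+x}{n}.$$

Thus both the preselection and the sample splitting of [12] can be removed, with no penalty and no loss in the rate. The elements of $G$ are ordinary functions on $\Omega$, and nothing is assumed about $\mu$. To our knowledge, this is the first data-independent class in which empirical minimization is shown to be optimal.

Our second result, a simple variant of the counterexample in [12], explains why $G$ cannot be convex.

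**Theorem B** *There is an absolute constant $c$ such that, for the squared loss and every $n$, there are a dictionary with $M\le2\sqrt n+1$ and a distribution $\nu$ for which the following holds with probability at least $1-c/\sqrt n$. Every minimizer $\hat f$ of $R_n$ in any class containing $\operatorname{conv}(F)$ satisfies*
$$R(\hat f)\ge\min_{f\in F}R(f)+\frac1{64\sqrt n}.$$

Theorem A has three limitations. First, the probability includes the draw of $G$, so $\nu$ may not depend on that draw. We do not know whether one deterministic class works for all $\nu$. Second, we require a smooth loss, which [12] does not. Third, the result is not a practical algorithm: the constants are very large and we make no claim about computation. As in [12], the procedure depends on $x$.

The comparison of two distant almost minimizers with a better third function comes from [1, 12]. Our class is obtained by random rounding, using subtractive dithering [6] and Whitney's decomposition [17]. The rounding noise plays a role similar to that of the variance penalty in $Q$-aggregation, and it is well known that noise can act as a penalty [2].

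Section 2 explains the idea and Section 3 collects the probabilistic tools. Theorem A is proved in Section 4 and Theorem B in Section 5.

We write $\|\cdot\|$ for the $L_2(\mu)$ norm, $|\cdot|_p$ for the $\ell_p$ norm of a finite sequence, and $P$, $P_n$ for the true and empirical means. The $\varepsilon_i$ are independent random signs. The letter $c$ denotes constants that depend at most on $B$ and may vary between occurrences. In estimates of probabilities they are absolute. The constants $C_1,C_2,C_3$ stay fixed. Finally, set
$$L(t)=1+|\log t|,\qquad t>0,$$
and note that $tL(t)$ is increasing.

## 2 The role of cancellation in aggregation

This section is informal and is not used in the proofs. Consider the squared loss and let $f^*$ minimize $R$ in $F$. For $g=f^*+z$,
$$R(g)-R(f^*)=\varphi(z)+\|z\|^2,$$
where $\varphi$ is linear. In a class that is statistically no larger than $F$, the sample estimates this quantity with an error of about $\alpha\|z\|+\alpha^2$, where $\alpha^2\approx(\log M+x)/n$.

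The danger therefore comes from a function at distance $r\gg\alpha$ from $f^*$ that has almost the same risk, so that $\varphi(z)\approx-r^2$. In a convex class such a function is harmless, because the midpoint $f^*+z/2$ is better by about $r^2/4$. However, convex classes are too large.

Consider instead the small class of functions $f+tm$, with $f\in F$, $m\in F-F$ and $t\in[0,1]$. Now $z=(f-f^*)+tm$, and $\varphi$ is at most about $-r^2/2$ on one of the two summands. A short step from $f^*$ along that summand stays in the class. It gains a multiple of $r^2$, *provided that the summand has norm $O(r)$*. The only obstacle is thus cancellation between the two summands.

To prevent cancellation, we round $f+tm$ at each point of $\Omega$ to a randomly shifted grid of mesh $t|m|$. At most points the result is then at distance of order at least $t|m|$ from $f^*$, whatever $f^*$ is.

On $O(\log M+x)$ heavy atoms of $\mu$, cancellation may still occur by chance. The better function must then stay very close to $f^*$ on those atoms, so we allow a few exceptional points. The difficulty is that the better function must not need more exceptional points than $g$ does. We achieve this with nested grids, each of which is much finer near the points of the previous one. Wherever one grid happens to pass close to $f^*$, the next grid is automatically fine there.

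## 3 Preliminaries from probability theory

We use the symmetrization, contraction and bounded differences inequalities [3, 14], together with the following two results. The first is Talagrand's inequality.

**Theorem 3.1** [3, Chapter 12] *Let $H$ be a separable class of functions with $|h|\le b$ and $Ph^2\le\rho^2$, and set $Z=\sup_{h\in H}|(P_n-P)h|$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le c\Big(\mathbb EZ+\rho\sqrt{t/n}+bt/n\Big).$$

For a finite sequence $a$ and $s\ge1$, put
$$K_s(a)=\min\big\{|a'|_1+\sqrt s\,|a''|_2:\ a=a'+a''\big\}.$$

**Theorem 3.2** [15] *There is an absolute constant $c$ such that, for every $a$ and $s\ge1$,*
$$\Pr\Big(\sum_i\varepsilon_ia_i\ge K_s(a)/c\Big)\ge c^{-1}e^{-cs}.$$

We also need two elementary lemmas.

**Lemma 3.3** *Let $s\ge8$ be an integer, $w\ge1$ and $a_1\ge\dots\ge a_D\ge0$. Each index is declared bad independently, with probability at most $2^{-12}/w$. Let $A$ be the set of remaining indices. With probability at least $1-2e^{-s}w^{-2}$, for every $S$ with $|S|\le s$,*
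$$\sum_{i\in A}a_i\ge\frac12\sum_{i>s}a_i\qquad\text{and}\qquad\sum_{i\in A\setminus S}a_i\ge\frac12\sum_{i>2s}a_i.$$

*Proof* The probability that at least $N/4$ of the first $N$ indices are bad is at most
$$2^N(2^{-12}/w)^{N/4}=4^{-N}w^{-N/4}.$$
With the stated probability this happens for no $N\ge s$. Then, for every $N\le D$, the first $N$ indices contain at least $(N-s)_+/2$ elements of $A$ and at least $(N-2s)_+/2$ elements of $A\setminus S$. Summation by parts gives both inequalities. □

Call $\eta:[0,1]\to[-1,1]$ a *step* if $\eta(\tau)=\eta'+\eta''1_{\{\tau<\theta\}}$ for some $\theta$ and some $\eta',\eta''\in[-1,1]$.

**Lemma 3.4** *For fixed steps $\eta_i$,*
$$\mathbb E\sup_\tau\Big|\sum_i\varepsilon_ia_i\eta_i(\tau)\Big|\le3|a|_2.$$
*If the $\eta_i$ are independent random steps and $s,t\ge1$, then with probability at least $1-e^{-st^2}$,*
$$\sup_\tau\Big|\sum_ia_i\big(\eta_i(\tau)-\mathbb E\eta_i(\tau)\big)\Big|\le8tK_s(a).$$

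*Proof* The constant parts of the steps contribute at most $|a|_2$. After sorting the thresholds $\theta_i$, what remains is a maximum of partial sums, whose expectation is at most $2|a|_2$ by Doob's inequality.

For the second claim, take an optimal decomposition $a=a'+a''$. The contribution of $a'$ is at most $2|a'|_1$. By symmetrization and the first claim, the contribution of $a''$ has expectation at most $6|a''|_2$. Changing $\eta_i$ changes it by at most $2|a_i''|$. Hence it exceeds $(6+t\sqrt{2s})|a''|_2$ with probability at most $e^{-st^2}$. □

## 4 The optimal aggregation class

We begin with the grids. Set
$$\lambda=2^{-24},\qquad\beta=\lambda^{2/3}=2^{-16}.$$
The numbers $\log(\lambda^qt)$ form an arithmetic progression, and so
$$\sum_{q\ge1}L(\lambda^qt)^{-2}\le c\qquad\text{for every }t>0.\tag{4.1}$$

Let $\mathcal P_0$ consist of the intervals $[i,i+1]$, $i\in\mathbb Z$. To obtain $\mathcal P_q$, replace each $J\in\mathcal P_{q-1}$ by the maximal closed dyadic intervals $I\subset J$ that satisfy
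$$|I|\le\lambda^q\qquad\text{and}\qquad|I|\le\beta\operatorname{dist}(I,\partial J).$$
These intervals cover the interior of $J$. The interiors of the intervals in $\mathcal P_q$ are called *gaps*, and the *grid* $\Lambda_q$ is the complement of their union. The grids are closed, countable, $1$-periodic and increasing in $q$.

Let $d_q(y)=\operatorname{dist}(y,\Lambda_q)$. Let $\gamma_q(y)$ be the length of the gap containing $y$, with $\gamma_q=0$ on $\Lambda_q$.

**Lemma 4.1** *For $q\ge0$ and $j\ge1$, one has $\gamma_q\le\lambda^q$ and $\gamma_{q+j}\le\beta^jd_q$. If $y$ is uniformly distributed modulo $1$, then for every $\epsilon>0$,*
$$\Pr\big(d_q(y)<\epsilon\lambda^q\big)\le5\sqrt\epsilon.$$

*Proof* By construction, $\gamma_q\le\lambda^q$ and $d_{q+1}\le\gamma_{q+1}\le\beta d_q$. This proves the first two claims.

Let $q\ge1$ and let $y$ be interior to $I\in\mathcal P_q$. The dyadic parent of $I$ violates one of the two conditions. So either $|I|=\lambda^q$ or $2|I|>\beta(d_{q-1}(y)-2|I|)$. It follows that
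$$\gamma_q(y)\ge\min\{\lambda^q,\ \beta d_{q-1}(y)/4\}.$$
Given the gap containing $y$, the ratio $d_q(y)/\gamma_q(y)$ is uniform on $[0,1/2]$, and its inverse square root has mean $2\sqrt2<3$. Thus $e_q=\mathbb E(\lambda^q/d_q(y))^{1/2}$ satisfies $e_0\le3$ and
$$e_q\le3\big(1+2\sqrt{\lambda/\beta}\;e_{q-1}\big)=3+\tfrac38e_{q-1}.$$
Hence $e_q\le5$ for all $q$, and Markov's inequality completes the proof. □

For $\tau\in[0,1]$, define the rounding map $\Pi_{q,\tau}:\mathbb R\to\Lambda_q$ as follows. It fixes the points of $\Lambda_q$. It sends a point $y$ of a gap $(y_-,y_+)$ to $y_+$ if $\tau<(y-y_-)/(y_+-y_-)$, and to $y_-$ otherwise. Then
$$|\Pi_{q,\tau}(y)-y|\le\gamma_q(y),\qquad\int_0^1\Pi_{q,\tau}(y)\,d\tau=y.\tag{4.2}$$

Until the proof of Theorem A, assume that **$\Omega$ is finite** and that $|F|\le M$. Put
$$s=\lceil C_1(\log M+x)\rceil,\qquad\alpha=\sqrt{s/n},\qquad N=\lceil e^{C_2s}\rceil,$$
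where $C_1$ and $C_2$ are large absolute constants. In particular, $s\ge8$.

The class is built from the following independent random objects: variables $U(\omega)$, $\omega\in\Omega$, uniform on $[0,1]$, and functions $\sigma_1,\dots,\sigma_N$, uniform on $\{-1,1\}^\Omega$. Set
$$\Sigma=\{\pm\mathbf 1,\pm\sigma_1,\dots,\pm\sigma_N\},$$
so that $|\Sigma|\le e^{(C_2+2)s}$. For $f\in F$ and $m\in F-F$, let $y_{f,m}=f/m+U$. Here and below, a quotient by $m$ is taken to be $0$ where $m=0$.

**Definition 4.2** The class $G_0$ consists of all functions $g=f+h$ with
$$h(\omega)=m(\omega)\Big[\Pi_{k(\omega),\tau}\big(y_{f,m}(\omega)+\lambda^{k(\omega)}u(\omega)\big)-y_{f,m}(\omega)\Big].$$
The parameters are $f\in F$, $m\in F-F$, $\sigma\in\Sigma$, $\tau\in[0,1]$, an integer $q\ge1$, and two functions:

- $k:\Omega\to\{q,q+1,\dots,\infty\}$, which equals $q$ outside a set of at most $s$ points;
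- $u:\Omega\to[-1,1]$, which equals $\sigma$ outside a set of at most $3s$ points.

If $k(\omega)=\infty$, we set $h(\omega)=0$.

Statements about $g\in G_0$ will apply to each of its representations. By (4.2),
$$|h|\le2\lambda^k|m|\le2\lambda^q|m|.\tag{4.3}$$
So all functions in $G_0$ are bounded by $2$. Taking $m=0$ shows that $F\subset G_0$. We may also write
$$h(\omega)=\lambda^qm(\omega)\big(\sigma(\omega)+\eta_\omega(\tau)\big)+e(\omega).\tag{4.4}$$
Here $\eta_\omega(\tau)=\lambda^{-q}(\Pi_{q,\tau}(y')-y')$, with $y'=y_{f,m}(\omega)+\lambda^q\sigma(\omega)$, is a step. The function $e$ is supported on at most $4s$ points, and $|e|\le4\lambda^q|m|$.

**Theorem 4.3** *Let $\Omega$ be finite and let $\ell$ satisfy Assumption 1.2. For every $\nu$, with probability at least $1-e^{-x}$, every $\tilde g\in G_0$ with $R_n(\tilde g)\le\inf_{G_0}R_n+B/n$ satisfies*
$$R(\tilde g)\le\min_{f\in F}R(f)+c\alpha^2.$$

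Fix $\nu$ and a minimizer $f^*$ of $R$ in $F$. Define
$$\mathcal L_g=\ell(g(X),Y)-\ell(f^*(X),Y),\qquad\mathcal E(g)=P\mathcal L_g,$$
and the linear functional
$$\varphi(z)=\mathbb E\,\ell'(f^*(X),Y)z(X)=\sum_\omega\xi(\omega)z(\omega).$$
By Taylor's formula, for $g=f^*+z\in G_0$,
$$\varphi(z)+\frac1{2B}\|z\|^2\le\mathcal E(g)\le\varphi(z)+\frac B2\|z\|^2.\tag{4.5}$$

Put $\delta_{m,p}=|m|\,d_p(y_{f^*,m})$. If $m(\omega)\ne0$ and $k(\omega)\le p$, then $(g/m+U)(\omega)\in\Lambda_p$. Therefore
$$|g-f^*|\ge\delta_{m,p}\quad\text{on }\{k\le p\}.\tag{4.6}$$
The variable $\delta_{m,p}(\omega)$ depends only on $U(\omega)$. With $\epsilon=2^{-30}$, Lemma 4.1 gives, for $w\ge1$,
$$\Pr\big(\delta_{m,p}(\omega)<\epsilon w^{-2}\lambda^p|m(\omega)|\big)\le2^{-12}/w.\tag{4.7}$$

For a function $v$, fix an ordering of $\Omega$ in which $\mu(\omega)v^2(\omega)$ is nonincreasing. Let $T_j(v)$ be the set of the first $j$ points, or all of $\Omega$ if $|\Omega|<j$. Define
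$$E=E(f,m)=T_s(f-f^*)\cup T_{2s}(m).$$
This set is not random, and $|E|\le3s$. The first lemma says that there is almost no cancellation outside it.

**Lemma 4.4** *With probability at least $1-cM^3e^{-s}$, for every $g\in G_0$ and $r\ge\max\{\alpha,\|g-f^*\|\}$,*
$$\|(f-f^*)1_{T_s(f-f^*)^c}\|\le cr,\qquad\lambda^q\|m1_{T_{2s}(m)^c}\|\le crL(r/\alpha)^2.$$

*Proof* Fix $f$ and $m$, and put $v=f-f^*$. Where $v(\omega)\neq0$, let $p=p(\omega)$ be the largest positive integer with $4\lambda^p|m(\omega)|\ge|v(\omega)|$, if there is one. Call $\omega$ bad if $p$ is defined and $\delta_{m,p}(\omega)<\epsilon\lambda^p|m(\omega)|$.

Consider a point that is not bad and at which $v\ne0$.

- If $p$ is undefined or $k>p$, then $|h|\le|v|/2$ by (4.3), and so $|g-f^*|\ge|v|/2$.
- If $k\le p$, then $|g-f^*|\ge\epsilon|v|/4$ by (4.6).

The first inequality now follows from (4.7), the first part of Lemma 3.3 with $w=1$, and a union bound over the at most $M^3$ pairs $(f,m)$.

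For the second inequality, fix $m$ and $q$. We may assume that $t=\lambda^q\|m1_{T_{2s}(m)^c}\|/\alpha$ is positive. Set $w=L(t)$ and call $\omega$ bad if $\delta_{m,q}(\omega)<\epsilon w^{-2}\lambda^q|m(\omega)|$. Apply the second part of Lemma 3.3 with $S=\{k\ne q\}$, together with (4.6). Outside an event of probability $2e^{-s}w^{-2}$, every $g$ with these parameters satisfies
$$\|g-f^*\|\ge\epsilon\,\alpha t/\big(\sqrt2\,L(t)^2\big).$$
By (4.1), the failure probabilities sum to at most $cM^2e^{-s}$.

We have shown that $t\le c(r/\alpha)L(t)^2$. If $t\ge1$, this gives first $t\le c(r/\alpha)^2$, and then $t\le c(r/\alpha)L(r/\alpha)^2$. If $t<1$, the last bound is trivial. □

Next we show that, outside $E$, the functional $\varphi$ is not much larger on $h$ than on the functions $\lambda^qm\sigma'$ with $\sigma'\in\Sigma$. Set
$$b=b(f,m)=\max_{\sigma'\in\Sigma}\varphi(m\sigma'1_{E^c})\ge0.$$

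**Lemma 4.5** *With probability at least $1-cM^3e^{-s}$, for every $g=f+h\in G_0$ and every $t>0$ with $t\ge\lambda^qb$,*
$$|\varphi(h1_{E^c})|\le c\,tL(t/\alpha^2).$$

*Proof* Fix $f$ and $m$. Let $a=\xi m1_{E^c}$, which we may assume is nonzero, and put $K=K_s(a)$. By Theorem 3.2, $K\le cb$ outside an event of probability $\exp(-Nc^{-1}e^{-cs})$. We fix $C_2$ so that this is at most $e^{-s}$ for all $s\ge1$.

Condition on $\Sigma$, and fix $\sigma$ and $q$. The points $y'$ in (4.4) are independent and uniform modulo $1$. Hence the steps $\eta_\omega$ are independent and have a common mean $\bar\eta(\tau)\in[-1,1]$. Let $w=L(\lambda^qK/\alpha^2)$. By Lemma 3.4,
$$\sup_\tau\Big|\sum_\omega a(\omega)\big(\eta_\omega(\tau)-\bar\eta(\tau)\big)\Big|\le cwK$$
outside an event of probability $e^{-(C_2+3)sw^2}\le e^{-(C_2+3)s}w^{-2}$. By (4.1), these probabilities sum to at most $cM^3e^{-s}$ over all $f,m,\sigma,q$.

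The set $\Sigma$ is symmetric and contains $\mathbf 1$, so
$$\Big|\sum_\omega a(\omega)\big(\sigma(\omega)+\bar\eta(\tau)\big)\Big|\le2b.$$
Moreover, the sum of any $4s$ of the numbers $|a(\omega)|$ is at most $2K$, by the Cauchy–Schwarz inequality. So (4.4) gives
$$|\varphi(h1_{E^c})|\le2\lambda^qb+c\lambda^qK\,L(\lambda^qK/\alpha^2).$$
Since $\lambda^qK\le ct$ and $t\mapsto tL(t)$ is increasing, the claim follows. □

The third lemma bounds the statistical error in $G_0$.

**Lemma 4.6** *Fix a realization of $U$ and $\Sigma$ for which the conclusion of Lemma 4.4 holds. With $\nu^n$-probability at least $1-2M^3e^{-s}$, for every $g\in G_0$ and $r\ge\max\{\alpha,\|g-f^*\|\}$,*
$$|(P_n-P)\mathcal L_g|\le c\,\alpha rL(r/\alpha)^2.$$

*Proof* Fix $f,m,\sigma$ and $r=2^j\alpha$ with $j\ge0$. Let $\mathcal Z$ be the set of functions $z=g-f^*$ with $\|z\|\le r$, where $g$ has these three parameters. We may assume that $\mathcal Z$ is nonempty. Write
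$$\zeta(z)=\frac1n\sum_{i=1}^n\varepsilon_iz(X_i)=\sum_\omega\zeta_\omega z(\omega),$$
and note that $\mathbb E\zeta_\omega^2=\mu(\omega)/n$. Decompose
$$z=z1_E+(f-f^*)1_{E^c}+\lambda^qm(\sigma+\eta(\tau))1_{E^c}+e1_{E^c}.$$
We bound the expected supremum of $|\zeta|$ on each term.

For the first term, the Cauchy–Schwarz inequality gives the bound
$$r\,\mathbb E\Big(\sum_{\omega\in E,\ \mu(\omega)>0}\zeta_\omega^2/\mu(\omega)\Big)^{1/2}\le\sqrt3\,\alpha r.$$
The second term is a single function. It contributes at most $cr/\sqrt n$, by Lemma 4.4.

Now fix $q$. By the first part of Lemma 3.4, applied conditionally on the $X_i$, the third term contributes at most $4\lambda^q\|m1_{E^c}\|/\sqrt n$. The fourth contributes at most
$$4\lambda^q\sqrt{4s}\;\mathbb E\Big(\sum_{\omega\notin E}m^2(\omega)\zeta_\omega^2\Big)^{1/2}\le8\alpha\lambda^q\|m1_{E^c}\|.$$
By Lemma 4.4, every $q$ that occurs in $\mathcal Z$ satisfies $\lambda^q\|m1_{E^c}\|\le crL(r/\alpha)^2$. Summing the geometric series over these $q$, we obtain
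$$\mathbb E\sup_{z\in\mathcal Z}|\zeta(z)|\le c\,\alpha rL(r/\alpha)^2.$$

By symmetrization and contraction, a bound of the same form holds for $\mathbb E\sup_{z\in\mathcal Z}|(P_n-P)\mathcal L_{f^*+z}|$. These excess losses are bounded by $3B$ and have second moment at most $B^2r^2$. Apply Theorem 3.1 with $t=(C_2+3)s+j$, for which $t/n\le c\alpha^2L(r/\alpha)$. A union bound over $f,m,\sigma$ and $j$ proves the claim for $r=2^j\alpha$. A general $r$ is rounded up to such a value. □

It remains to find, for a function far from $f^*$, a better function in $G_0$. The following deterministic lemma supplies the candidates.

**Lemma 4.7** *Let $m\in F-F$, $\sigma\in\Sigma$, $p\ge1$ and $S\subset\Omega$ with $|S|\le s$. Suppose that $|V|\le\lambda^p|m|$, and that $V=\lambda^pm\sigma$ outside a set of at most $3s$ points. Then there are $g_\tau\in G_0$, $\tau\in[0,1]$, such that*
$$\int_0^1(g_\tau-f^*)\,d\tau=V,\qquad|g_\tau-f^*|\le c|V|+|m|\,\gamma_p(y_{f^*,m}+V/m)\,1_{S^c}.$$

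*Proof* Use Definition 4.2 with $f=f^*$ and $q=p$. Where $m=0$, take $k=p$ and $u=\sigma$.

Where $m\ne0$, take $k=p$ outside $S$. On $S$, let $k$ be the largest index with $|V|\le\lambda^k|m|$, which is $\infty$ if $V=0$. Put $u=V/(\lambda^km)$, or $u=0$ if $k=\infty$.

Wherever $V=\lambda^pm\sigma$, these choices give $k=p$ and $u=\sigma$. So the parameters are admissible. The identity and the bound outside $S$ follow from (4.2). On $S$, (4.3) gives $|g_\tau-f^*|\le2|V|/\lambda$. □

**Proposition 4.8** *There is $C_3=C_3(B)$ for which the following holds on the events of Lemmas 4.4 and 4.5. Let $g\in G_0$, $r=\|g-f^*\|$ and $\kappa=r/\alpha$. If $\kappa\ge C_3$, then either*
$$\mathcal E(g)\ge r^2/(4B),$$
*or there is $g'\in G_0$ with*
$$\|g'-f^*\|\le r\qquad\text{and}\qquad\mathcal E(g')\le-r^2\kappa^{-1/2}.$$

*Proof* Assume that no such $g'$ exists. Write $z=g-f^*=v+h$, where $v=f-f^*$, and abbreviate $L=L(\kappa)$.

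Let $j$ be the largest integer with $\lambda^j\ge\kappa^{-1/4}$. If $C_3$ is large, then $j\ge1$. Also,
$$\lambda^j\le\beta^j\le c\kappa^{-1/6}.$$
Split $E$ into $E_1=E\cap\{|v|\ge\lambda^q|m|\}$ and $E_2=E\setminus E_1$. By (4.3), $|z|\le3|v|$ on $E_1$ and $|z|\le3\lambda^q|m|$ on $E_2$. We apply Lemma 4.7 to two families of functions.

The first family is
$$V=\lambda^j\big(\pm\tfrac13z1_{E_1}\pm v1_{E^c}\big),$$
with all four choices of signs. Use Lemma 4.7 with $v$ in place of $m$, with $p=j$, with the pattern $\pm\mathbf 1$ and with $S=T_s(v)$. Since $\gamma_j\le\lambda^j$, Lemma 4.4 gives
$$\|g_\tau-f^*\|\le c\|V\|+\lambda^j\|v1_{S^c}\|\le c\lambda^jr.$$

The second family is
$$V=\lambda^j\big(\pm\tfrac13z1_{E_2}+\lambda^qm\sigma'1_{E^c}\big),\qquad\sigma'\in\Sigma.$$
By Lemma 4.4, $\|V\|\le c\lambda^jrL^2$. Use Lemma 4.7 with the function $m$ of $g$, with $p=q+j$, with the pattern $\sigma'$ and with the exceptional set $S=\{k\ne q\}$ of $g$ itself. Outside $S$, Lemma 4.1 and (4.6) give
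$$|m|\,\gamma_{q+j}(y_{f^*,m}+V/m)\le\beta^j|m|\,d_q(y_{f^*,m}+V/m)\le\beta^j(\delta_{m,q}+|V|)\le\beta^j(|z|+|V|).$$
Hence $\|g_\tau-f^*\|\le c\beta^jrL^2$.

In both families, therefore,
$$\|g_\tau-f^*\|\le cr\kappa^{-1/6}L^2\le r,$$
provided that $C_3$ is large. By our assumption and (4.5),
$$\varphi(g_\tau-f^*)\ge\mathcal E(g_\tau)-\frac B2\|g_\tau-f^*\|^2\ge-cr^2\kappa^{-1/3}L^4.$$
Integrating in $\tau$ gives the same lower bound for $\varphi(V)$. In each family, choose the member that minimizes $\varphi(V)$, and multiply by $\lambda^{-j}\le\kappa^{1/4}$. Since $\Sigma$ is symmetric, we obtain
$$|\varphi(z1_{E_1})|+|\varphi(v1_{E^c})|+|\varphi(z1_{E_2})|+\lambda^qb\le t,\qquad t=cr^2\kappa^{-1/12}L^4.$$

We have $L(t/\alpha^2)\le cL$, so Lemma 4.5 yields $|\varphi(h1_{E^c})|\le ctL$. Finally, $z=z1_{E_1}+z1_{E_2}+v1_{E^c}+h1_{E^c}$, and thus
$$|\varphi(z)|\le cr^2\kappa^{-1/12}L^5\le r^2/(4B)$$
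if $C_3$ is large. By (4.5), $\mathcal E(g)\ge r^2/(4B)$. □

*Proof of Theorem 4.3.* The conclusions of Lemmas 4.4, 4.5 and 4.6 hold together with probability at least $1-cM^3e^{-s}$. The constant here does not depend on $C_1$, so we can fix $C_1$ to make this probability at least $1-e^{-x}$.

On that event, let $r=\max\{\alpha,\|\tilde g-f^*\|\}$ and $\kappa=r/\alpha$. By Lemma 4.6 and the choice of $\tilde g$, every $g'\in G_0$ with $\|g'-f^*\|\le r$ satisfies
$$\mathcal E(\tilde g)\le\mathcal E(g')+cr^2\kappa^{-1}L(\kappa)^2.\tag{4.8}$$

Suppose that $\kappa$ exceeds a sufficiently large constant depending on $B$. Then (4.8) with $g'=f^*$ excludes the first alternative of Proposition 4.8. The second alternative, inserted in (4.8), gives $\mathcal E(\tilde g)\le0$.

Otherwise $\kappa\le c$, and (4.8) with $g'=f^*$ gives $\mathcal E(\tilde g)\le c\alpha^2$. □

*Proof of Theorem A.* Let $\Omega$ be arbitrary. Replace each $f\in F$ by $\bar f=\lfloor nf\rfloor/n$, which changes its loss by at most $B/n$. The functions $\bar f$ are bounded by $1$ and generate a finite partition of $\Omega$. Construct $G_0$ from them, treating the cells of this partition as points. Let $G$ be the union of $F$ and the uniform closure of $G_0$. This class is compact and bounded by $2$, and its law depends only on $F$, $n$ and $x$.

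If $\tilde f$ minimizes $R_n$ in $G$, there is $\tilde g\in G_0$ with $|\tilde f-\tilde g|\le1/n$ everywhere. Then $R_n(\tilde g)\le\inf_{G_0}R_n+B/n$. On the event of Theorem 4.3,
$$R(\tilde f)\le\min_{f\in F}R(\bar f)+c\alpha^2+\frac Bn\le\min_{f\in F}R(f)+c\,\frac{\log M+x}{n}.\qquad\square$$

## 5 The lower bound

As in [12], we use a symmetric orthonormal dictionary and a target orthogonal to it. Here the dictionary spans all functions on $\Omega$, which lets us treat every larger class at once.

*Proof of Theorem B.* Let $d$ be the power of $2$ with $\sqrt n/2<d\le\sqrt n$. Let $X$ be uniform on a discrete cube with $d$ points, and let $\phi_1,\dots,\phi_d$ be its Walsh basis. Take $F=\{0,\pm\phi_1,\dots,\pm\phi_d\}$, and let $Y$ be a random sign independent of $X$. Then $R(g)-\min_{f\in F}R(f)=\|g\|^2$ for every $g$.

Put $\psi=\sum_jP_n(Y\phi_j)\,\phi_j$. For every $g$,
$$R_n(g)-R_n(0)=P_ng^2-2\langle\psi,g\rangle.\tag{5.1}$$
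The variable
$$\|\psi\|^2=\frac d{n^2}\sum_{i,l}Y_iY_l1_{\{X_i=X_l\}}$$
has mean $d/n$ and variance at most $2d/n^2$. So $d/(2n)\le\|\psi\|^2\le3d/(2n)$ with probability at least $1-8/d$. By Chernoff's inequality, with probability at least $1-de^{-n/(3d)}$ no point is sampled more than $2n/d$ times, and then $P_ng^2\le2\|g\|^2$ for every $g$. Both events hold with probability at least $1-c/\sqrt n$.

On their intersection, the Walsh coefficients of $\psi/2$ have $\ell_1$ norm at most $\sqrt d\,\|\psi\|/2\le1$. Hence $\psi/2\in\operatorname{conv}(F)$. By (5.1) and the minimality of $\hat f$,
$$-2\|\psi\|\,\|\hat f\|\le R_n(\hat f)-R_n(0)\le R_n(\psi/2)-R_n(0)\le-\|\psi\|^2/2.$$
Therefore $\|\hat f\|^2\ge\|\psi\|^2/16\ge d/(32n)\ge1/(64\sqrt n)$. □
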